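# Subspace Projection Matrix Recovery from the Minimum Number of Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N\times N$ projection matrix of rank $s$ has $d=s(N-s)$ degrees of freedom, and $O(d)$ Gaussian measurements are known to determine it. We ask how many measurements beyond $d$ an efficient algorithm needs. For every rank up to a small constant fraction of $N$, the answer is one. A polynomial-time algorithm recovers the matrix from $d+1$ measurements with high probability, whereas $d$ measurements almost surely do not determine it. With $d+O(\log N)$ measurements, it is enough to run gradient descent on the Grassmann manifold while a shrinkage factor in the cost rises slowly from zero to one. Under moderate Gaussian noise, this procedure has nearly the error of linear regression with $d$ unknowns. The analysis compares critical points of the cost with the solution of a denoising problem, and the comparison loses only polynomial factors.

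**Index Terms:** Subspace projection matrix, matrix sensing, Grassmann manifold, continuation, Kac–Rice formula

## I. Introduction

A structured matrix may be determined by its measurements long before it can be computed from them. For low rank matrices, the dimension of the model plus one Gaussian measurement suffices, but the decoder is rank minimization [2]. Nuclear norm minimization needs a larger multiple of the dimension [3]. Recent guarantees for nonconvex methods have the optimal order with unspecified constants [4], [5]. Message passing comes close to the dimension in experiments [6], and is predicted to reach it to leading order for Wishart matrices of large rank [7].

Subspace projection matrices form a smaller, compact model. Shen and Gu [1] proved a restricted isometry property for them from $O(s(N-s))$ Gaussian measurements, and proposed least squares on the Grassmann manifold. At $N=20$, their gradient method succeeded with about $1.6s(N-s)$ measurements.

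Results with a small additive gap exist in two other models. Lattice reduction solves real phase retrieval from $N+1$ measurements [8], because such measurements reveal linear forms up to sign. Montanari and Subag [9] solve $N-O(\sqrt{N\log N})$ random polynomial equations on the sphere, where no particular solution has to be found. Neither result applies to full rank Gaussian measurements of a prescribed matrix.

### A. Motivation

The bound in [1] matches the degrees of freedom up to a constant, and the experiments there suggest that this constant exceeds one. We would like to know whether efficient recovery requires any such excess. At $M=s(N-s)+1$ the problem is an almost square system of real polynomial equations with one real solution. Estimates that are accurate only to leading order in $M$ cannot distinguish it from a system whose solution is not unique.

### B. Problem formulation

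Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the trace inner product. Let $\mathcal P_{N,s}\subset\mathbb S$ be the set of projections of rank $s$, and put $d=s(N-s)$. For a fixed $P_0\in\mathcal P_{N,s}$ we observe

$$y=\mathcal A(P_0)+\nu g\in\mathbb R^M,\qquad [\mathcal A(X)]_j=\langle A_j,X\rangle ,$$

where all entries of the $A_j$ and of $g$ are independent $\mathcal N(0,1)$ variables. Up to scaling, this is the sensing model of [1]. We study the costs

$$f_a(P)=\frac a2\|\mathcal A(P)\|^2-\langle y,\mathcal A(P)\rangle,\qquad P\in\mathcal P_{N,s},\quad 0\le a\le1. \tag{1}$$

For $a>0$, minimizing $f_a$ means minimizing $\|y-a\mathcal A(P)\|$. Thus $f_1$ is the least squares cost of [1].

Unmarked norms are Euclidean or Frobenius, and $\Pi(Y)$ projects onto the $s$ leading eigenvectors of $Y$. The letters $C,c$ denote positive absolute constants. Running time counts real arithmetic operations. Our hypothesis $1\le s\le\gamma N$, with $\gamma$ small, forces $N$ to be large. Passing to $I-P_0$ covers $N-s\le\gamma N$ as well.

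### C. Contribution and paper organization

Section II collects the tools. Section III shows that a local minimizer of $f_a$ can be followed from $a=0$ to $a=1$ when $M\ge d+O(\log N)$. Section IV reduces this to $M=d+1$, which is optimal. The longer proofs are in the appendices.

Our main tool is the Kac–Rice formula, which has been used to analyze nonconvex estimation in [10]–[12]. The correspondence between sensing and denoising is familiar from message passing [3], [6]. Those analyses work to leading order in the dimension. Our new ingredient is a comparison that is accurate up to polynomial factors.

## II. Preliminary

### A. Manifold of subspace projection matrices

The normal space at $P$ consists of the matrices commuting with $P$. We write $X_T$ for the tangent component of $X$.

Let $B$ be normal at $P$, with eigenvalues $b_1,\dots,b_s$ on the range of $P$ and $b_{s+1},\dots,b_N$ on its kernel. The Riemannian Hessian $S_B$ of $-\langle B,\cdot\rangle$ has eigenvalues $b_i-b_j$, $i\le s<j$. In particular $S_P=I$, and $S_B\succ0$ implies $P=\Pi(B)$. The map $(P,B)\mapsto aP+B$ on the normal bundle has Jacobian $\det(aI+S_B)$, and it is injective where $aI+S_B\succ0$.

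The principal angles between $P$ and $P_0$ satisfy $\|P-P_0\|^2=2\sum_i\sin^2\theta_i$. For $s\le N/2$, their volume density is proportional to $\prod_i\sin^{N-2s}\theta_i\prod_{i<j}|\sin^2\theta_i-\sin^2\theta_j|$ [13]. In the variables $\sin\theta_i$, this is the Euclidean density of singular values times $\prod_i(\cos\theta_i)^{-1}$. Hence, for $\psi\ge0$,

$$\int_{\|P-P_0\|\le1}\psi(\|P-P_0\|)\,dP\le2\int_{\mathbb R^d}\psi(\|v\|)\,dv. \tag{2}$$

### B. Local convergence of gradient descent

Put $\Lambda=N^8$. A *gradient step* is $P\mapsto R_P(-\Lambda^{-2}\operatorname{grad}f_a(P))$, where $R$ is the QR retraction [14]. If $\|\mathcal A\|_{\rm op}\le3N$ and $\|y\|\le N^2$, all derivatives of $f_a(P)$ of order at most three are bounded by $\Lambda$. Taylor's theorem and the implicit function theorem then give the following standard fact.

**Lemma 1.** *Let $P(a)$ be a critical point of $f_a$ with Hessian at least $1/\Lambda$. Within distance $\Lambda^{-3}$ of $P(a)$, the Hessian is at least $1/(2\Lambda)$, and a gradient step contracts the distance to $P(a)$ by the factor $1-\Lambda^{-3}/4$. The point $P(a)$ depends smoothly on $a$ and has speed at most $\Lambda^2$.*

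### C. A random determinant

Let $F$ be a symmetric $d\times d$ matrix, and let $\Sigma=I-uu^{\mathsf T}$ with $\|u\|\le1$. Let $W=\sum_{i=1}^m g_ig_i^{\mathsf T}$ with $m\ge d$ and independent $g_i\sim\mathcal N(0,\Sigma)$. When $F+z\succ0$, define

$$\Psi(z)=\log\det(F+z)+z-m\log z,\qquad D_z=z(F+z)^{-1}.$$

**Lemma 2.** *For every $z>0$,*

$$\big(\mathbb E\det(F+W)^2\big)^{1/2}\le(m+2)\,m!\,z^{-m}\max_{|\zeta|=z}\big|e^\zeta\det(F+\zeta\Sigma)\big|. \tag{3}$$

*If $F+z\succ0$ and $\operatorname{Tr}(D_z^2-D_z)\le z$, the right side is at most $2(m+2)(1+\|D_z\|_{\rm op})\,m!\,e^{\Psi(z)}$.*

*Proof.* See Appendix A. □

### D. Denoising a projection matrix

Let $Z$ be a standard Gaussian vector in $\mathbb S$, and set

$$Y=P_0+\sigma Z,\quad P=\Pi(Y),\quad L=S_Y,\quad E=P-P_0,\quad q=\|E\|^2/\sigma^2,\quad t=\sigma^2N/2 .$$

**Lemma 3.** *Fix $\eta,Q>0$. Take $K$ large and then $\gamma$ small. Suppose $s\le\gamma N$ and $t\le0.6$, and put $\Delta=td+K\log N$. With probability at least $1-N^{-Q}$:*

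1. *$L\succeq\frac1{20}I$ and $\|L-I\|_{\rm op}+\|E\|_{\rm op}\le C\sqrt t$.*
2. *$|\operatorname{Tr}L^{-1}-d|\le\eta\Delta$ and $\operatorname{Tr}L^{-2}\le d/(1-t)+\eta\Delta$.*
3. *$|q-d|\le\eta d$, and both $\langle Z,E\rangle/\sigma$ and $\langle (P_0)_T,L^{-1}(P_0)_T\rangle/\sigma^2$ lie within $\eta\Delta$ of $q$.*

*Proof.* See Appendix B. □

## III. Recovery by Continuation

**TABLE I. Continuation up to $a^*$**

1. Set $P=\Pi(\mathcal A^*y)$, the minimizer of $f_0$.
2. Raise $a$ from $0$ to $a^*$ in increments of at most $\Lambda^{-10}$. Take one gradient step for $f_a$ after each increment.
3. Repeat gradient steps for $f_{a^*}$ until the desired accuracy is reached.

**Theorem 1.** *For every $\delta>0$ there are $K,\gamma>0$ with the following property. Let $1\le s\le\gamma N$ and*

$$d+K\log N\le M\le N^2 .$$

*Let $\nu=0$ or $e^{-N}\le\nu\le\sqrt s\,(1-d/M)$. With probability at least $1-N^{-10}$, Table I with $a^*=1$ comes within $\epsilon$ of a local minimizer $\hat P$ of $f_1$ in $N^C\log(2/\epsilon)$ operations, and*

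$$(1-2\delta)\frac{\nu^2d}{M-d}\le\|\hat P-P_0\|^2\le(1+2\delta)\frac{\nu^2d}{M-d}.$$

*In particular, $\hat P=P_0$ when $\nu=0$.*

*Proof.* See Appendix C. □

**Remark 1.** Linear regression with $d$ unknowns and this Gaussian design has mean squared error $\nu^2d/(M-d-1)$. The algorithm therefore does almost as well as one that is given the tangent space at $P_0$, even when $M-d$ is logarithmic.

**Remark 2.** Other critical points exist, since $f_1$ also has a maximum, and we do not exclude other local minima. We therefore do not use [1, Proposition 2]. We show only that one curve of local minimizers never degenerates.

That curve is described next. Write

$$n_a=M-ad,\qquad \kappa_a^2=(1-a)^2s+\nu^2,\qquad r=y-a\mathcal A(P),\qquad B=\mathcal A^*r .$$

**Proposition 1.** *For every small $\delta>0$ there are $K,\gamma>0$ with the following property. Let $1\le s\le\gamma N$, $d<M\le N^2$ and $0\le\nu\le\sqrt s\,(1-d/M)$. Let $a^*\in(0,1]$ satisfy $n_{a^*}\ge K\log N$ and $\kappa_{a^*}\ge e^{-N}$.*

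*With probability at least $1-N^{-10}$, the hypotheses of Section II-B hold, and $\Pi(\mathcal A^*y)$ extends to a smooth curve $P(a)$, $0\le a\le a^*$, of critical points of $f_a$ with Hessian at least $4/\Lambda$. At $a=a^*$,*

$$\left|\frac{n_a\|P(a)-P_0\|^2}{d\,\kappa_a^2}-1\right|\le2\delta,\qquad\|r\|^2\le2n_a\kappa_a^2 .$$

*If $a^*=1$, then also $|\operatorname{Tr}S_B|\le Cn_1^2$ and $\operatorname{Tr}S_B^2\le Cn_1^3$.*

*Proof.* See Appendix C. □

The quantity $n_a$ acts as a number of spare measurements. Shrinkage keeps it large while the estimate is still poor.

## IV. Recovery from $d+1$ Measurements

### A. Necessity

A degree argument gives the lower bound.

**Proposition 2.** *If $\nu=0$ and $M\le d$, then almost surely $\mathcal A(P)=y$ for some $P\ne P_0$ in $\mathcal P_{N,s}$.*

*Proof.* Almost surely $P_0$ is a regular point of $\mathcal A$ on $\mathcal P_{N,s}$, which settles $M<d$. For $M=d$, a map from a closed manifold to $\mathbb R^d$ has degree zero modulo two. It therefore cannot have a regular value with exactly one preimage. □

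### B. Sufficiency

**Theorem 2.** *There are absolute constants $\gamma,C>0$ and a randomized algorithm with the following property. Let $1\le s\le\gamma N$, $\nu=0$ and*

$$M=s(N-s)+1 .$$

*For each $P_0\in\mathcal P_{N,s}$, with probability at least $1-1/N$, the algorithm comes within $\epsilon$ of $P_0$ in $N^C\log(2/\epsilon)$ operations, for every $\epsilon\in(0,1)$.*

*Proof.* See Appendix D. □

The algorithm draws the missing measurement matrices itself and searches for their values. Fix a small $\delta$ in Proposition 1, and put

$$\ell=\lceil K\log N\rceil,\qquad k=\ell+1,\qquad\bar M=d+k,\qquad\beta_j=2^{-j-2}\ell\sqrt{s/\bar M}.$$

**TABLE II. Recovery from $d+1$ measurements**

1. Run Table I with $a^*=1-\ell/d$, and call the output $P_1$.
2. Draw a Gaussian operator $\mathcal A'$ with $\ell$ rows. For each $j$, draw a uniformly shifted copy $\mathcal L_j$ of the lattice $(\beta_j/\sqrt\ell)\mathbb Z^\ell$.
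3. At level $0$, the candidates are the points of $\mathcal L_0$ within $20\beta_0$ of $\mathcal A'(P_1)$.
4. At level $j=0,\dots,j^*$, run Table I with $a^*=1$, operator $(\mathcal A,\mathcal A')$ and data $(y,v)$, for each candidate $v$. Keep $v$ if the output passes the test below. The next candidates are the points of $\mathcal L_{j+1}$ within $\beta_j$ of a kept point.
5. Take the output for any point kept at level $j^*$. From it, run gradient steps for $f_1$ with the original $d+1$ measurements.

Each run in step 4 is limited to a fixed polynomial number of iterations. Its output $P$ passes the test if $\|P-P_1\|\le1/2$, the Hessian is at least $1/\Lambda$, the gradient has norm at most $\beta_j\Lambda^{-10}$, and

$$\|r\|\le C_*\beta_j\sqrt{k/\bar M},\qquad|\operatorname{Tr}S_B|\le C_*k^2,\qquad\operatorname{Tr}S_B^2\le C_*k^3. \tag{4}$$

Here $C_*$ is a large absolute constant, and $B$ is replaced by its normal component. The last level $j^*=O(\log N)$ is specified in Appendix D.

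**Remark 3.** There are about $(b/\beta_j)^\ell$ lattice points at distance $b$ from the correct values. Each passes with probability at most about $(\beta_j/b)^{\ell+1}$. The surplus power comes from the one surplus measurement.

## V. Conclusion

For $\min(s,N-s)\le\gamma N$, the number of Gaussian measurements needed for efficient recovery of a projection matrix equals the number needed for uniqueness, namely $s(N-s)+1$.

The result has limits. The constant $\gamma$ is small, and ranks near $N/2$ remain open, because the proof needs a spectral gap along the whole curve. The exponents in the running time are far from practical. Matrix completion is not covered, since the proof uses the rotation invariance of Gaussian measurements.

## Appendix A. Proof of Lemma 2

By continuity and a congruence, it suffices to prove (3) for $\Sigma=I$ and $F=\operatorname{diag}(\alpha_i)$. Then

$$\det(F+W)=\sum_U\det W_U\prod_{i\notin U}\alpha_i,$$

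where $W_U$ runs over principal submatrices. Write $(m)_l=m!/(m-l)!$ and $j=|U\cap V|$. Conditioning on the Gaussian columns in $U\cap V$ gives the known formula [15]

$$\begin{aligned}\mathbb E[\det W_U\det W_V]&=(m)_j(m+2)_j(m-j)_{|U|-j}(m-j)_{|V|-j}\\&=(m+2)(m+1)(m)_{|U|}(m)_{|V|}\int_0^1(1-v)v^{m-j}\,dv .\end{aligned}$$

The number $(m)_l/m!$ is the average of $e^\zeta\zeta^{l-m}$ over any circle centered at $0$. Use the radius $z\sqrt v$ for both factors and sum over $U,V$. Then $\mathbb E\det(F+W)^2$ equals $(m+2)(m+1)(m!)^2$ times

$$\int_0^1(1-v)\operatorname*{Avg}_{|z_1|=|z_2|=z\sqrt v}\Big[e^{z_1+z_2}\Big(\frac{z_1z_2}v\Big)^{-m}\prod_i\Big(\alpha_i^2+\alpha_i(z_1+z_2)+\frac{z_1z_2}v\Big)\Big]dv .$$

Write $z_{1,2}=z\sqrt v\,e^{\mathrm i(\phi\pm\psi)}$, and set $\zeta_{1,2}=ze^{\mathrm i(\phi\pm\psi')}$ with $\cos\psi'=\sqrt v\cos\psi$. Then $\zeta_1+\zeta_2=z_1+z_2$ and $\zeta_1\zeta_2=z_1z_2/v$. The bracket equals $\prod_{l=1,2}e^{\zeta_l}\zeta_l^{-m}\det(F+\zeta_l)$, which proves (3).

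Return to general $\Sigma$. In an eigenbasis of $F$,

$$\det(F+\zeta\Sigma)=(1-\|u\|^2)\prod_j(\alpha_j+\zeta)+\sum_iu_i^2\alpha_i\prod_{j\ne i}(\alpha_j+\zeta). \tag{5}$$

For $\zeta=ze^{\mathrm i\phi}$ and $D_i=z/(\alpha_i+z)$,

$$\frac{|\alpha_i+\zeta|^2}{(\alpha_i+z)^2}=1+2(1-\cos\phi)(D_i^2-D_i)\le e^{2(1-\cos\phi)(D_i^2-D_i)} .$$

Since $|e^\zeta|=e^{z-z(1-\cos\phi)}$, the trace hypothesis gives $|e^\zeta\det(F+\zeta)|\le e^z\det(F+z)$. Replacing one factor by $\alpha_i=(\alpha_i+z)(1-D_i)$ costs at most $e^{1/2}(1+\|D_z\|_{\rm op})$, because $D_i^2-D_i\ge-1/4$. Now use (5). □

## Appendix B. Proof of Lemma 3

Split $Z$ relative to $P_0$ into the independent blocks $Z_{11}$, $G=Z_{21}$ and $Z_{22}$. Here $o(1)$ refers to $s/N\to0$. The following standard Gaussian estimates [16], [17] hold with probability at least $1-N^{-Q-1}$.

- $\|Z\|_{\rm op}\le2\sqrt N$ and $\|Z_{11}\|_{\rm op}=o(\sqrt N)$.
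- The matrix $\tilde Z=\sqrt{2/N}Z_{22}$ has norm at most $2+o(1)$, and its spectral distribution tends to the semicircle law $\mu$.
- $\|\frac2NG^{\mathsf T}\psi(\tilde Z)G-(\int\psi\,d\mu)I\|_{\rm op}=o(1)$, uniformly over any fixed compact family of continuous functions $\psi$.

Weyl's inequality gives the two norm bounds in item 1.

Let $\varphi(v)$ be the sum of the $s$ largest eigenvalues of $P_0+vZ$. While the gap after the $s$-th eigenvalue is open, $\varphi'=\langle Z,P\rangle$ and $\varphi''=\langle Z_T,L^{-1}Z_T\rangle$. Since $\sigma Z_T=-(P_0)_T$, the three quantities in item 3 are

$$\frac2{\sigma^2}\int_0^\sigma v\varphi''(v)\,dv,\qquad\frac1\sigma\int_0^\sigma\varphi''(v)\,dv,\qquad\varphi''(\sigma).$$

Also $\varphi''(0)=2\|G\|^2=d(1+o(1))$. For item 3, it therefore suffices to show that $\varphi''$ varies by a small multiple of $\Delta$ on $[0,\sigma]$.

### A. Small noise

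Let $t\le t_0$, where $t_0$ is a small constant depending on $\eta$. Then $L\succeq I/2$.

The function $\varphi$ is analytic for $|v|\le1/(8\sqrt N)$, where $|\varphi-s|\le s$. Its Taylor coefficients thus satisfy $|\varphi_j|\le s(8\sqrt N)^j$. Put $\mathcal KX=Z_{22}X-XZ_{11}$. The invariant subspace is the graph of the solution of $X=v(G+\mathcal KX-XG^{\mathsf T}X)$, and $\varphi=\operatorname{Tr}(I+vZ_{11}+vG^{\mathsf T}X)$. Hence

$$\varphi_2=\|G\|^2,\qquad\varphi_3=\langle G,\mathcal KG\rangle,\qquad\varphi_4=\|\mathcal KG\|^2-\|G^{\mathsf T}G\|^2 .$$

Given $G$, the variable $\varphi_3$ is centered Gaussian with variance $2\|G^{\mathsf T}G\|^2\le CdN$. Both terms of $\varphi_4$ equal $(1+o(1))sN^2/4$. With the required probability, the variation of $\varphi''$ is therefore at most

$$\mathcal R=O_Q(\sqrt{td\log N})+o(td)+O(t^{3/2}d).$$

This is a small multiple of $\Delta$ when $K$ is large and $t_0,\gamma$ are small.

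Next, $\operatorname{Tr}L=N\varphi(\sigma)-s\operatorname{Tr}Y$ gives

$$\operatorname{Tr}(L-I)=\sigma(N\operatorname{Tr}Z_{11}-s\operatorname{Tr}Z)+N\sigma^2\|G\|^2+O(t^{3/2}d)=td+O(\mathcal R),$$

since the first term is Gaussian with variance $2td$. Deleting the off-diagonal blocks moves each eigenvalue of $Y$ by $O(t)$ [18]. Hence $\operatorname{Tr}(L-I)^2=td+O(\mathcal R)$. Expanding $L^{-1}$ and $L^{-2}$ to second order yields $\operatorname{Tr}L^{-1}=d+O(\mathcal R)$ and $\operatorname{Tr}L^{-2}=d+td+O(\mathcal R)$.

### B. Noise of constant order

We use the usual outlier computation [19], uniformly for $t\in[t_0/2,0.7]$. Put $g_t(\lambda)=(\lambda-\sqrt{\lambda^2-4t})/(2t)$. For $\lambda\ge2\sqrt t+0.01$, the Schur complement of the lower block of $\lambda-Y$ is

$$(\lambda-1-tg_t(\lambda))I+o(1)$$

in operator norm. The scalar factor has derivative at least one and vanishes at $1+t$. So the $s$ leading eigenvalues equal $1+t+o(1)$.

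By interlacing, the other eigenvalues are at most $2\sqrt t+o(1)$ and follow the semicircle law of variance $t$. The gap exceeds $1/20$ for $t\le0.6$. Since $g_t(1+t)=1$ and $g_t'(1+t)=-1/(1-t)$, item 2 follows.

Finally, $\varphi/s=1+t+o(1)$. As a function of $\sqrt t$, it has a bounded third derivative, by the gap and Cauchy's estimate. Its second derivative therefore converges, and $\varphi''=d(1+o(1))$ for $t\in[t_0,0.6]$. Together with part A, this proves item 3. □

## Appendix C. Proofs of Proposition 1 and Theorem 1

We choose $\delta$ small, $\eta\ll\delta$, $Q$ a large absolute constant, then $K$ large, and finally $\gamma$ small.

### A. Regular critical points

Extend $\mathcal A$ to $\mathbb V=\mathbb S\oplus\mathbb R$ by sending the new unit vector to $g$. Then $\mathcal A$ is standard Gaussian, and $y=\mathcal A(\bar P_0)$ with $\bar P_0=P_0\oplus\nu$. The bound $\|\mathcal A\|_{\rm op}\le3N$ fails with exponentially small probability. Put $m=M-1$ and

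$$E=P-P_0,\qquad x_a=\bar P_0-aP_0,\qquad x=\bar P_0-aP .$$

Then $r=\mathcal A(x)$, $B=\mathcal A^*\mathcal A(x)$ and $\|x\|^2=\kappa_a^2+a\|E\|^2$.

The point $P$ is critical exactly when $B$ is normal. Its Hessian is then $H=aW+S_B$, where $W$ is the compression of $\mathcal A^*\mathcal A$ to the tangent space. For $a>0$, write $H=a(F+W)$ with $F=S_B/a$.

Let $\sigma$ and $n$ be the numbers $\|x\|/\sqrt M$ and $\sqrt M\|r\|/\|x\|$, rounded down to integer powers of $1+N^{-20}$. Define

$$Y=aP+B/n,\qquad Z=(Y-\bar P_0)/\sigma,\qquad L=S_Y,\qquad D=aL^{-1},$$

$$\omega=\kappa_a^2/\sigma^2,\qquad u=x_T/\|x\|,\qquad\Sigma=I-uu^{\mathsf T},\qquad\rho=a\operatorname{Tr}(\Sigma H^{-1}).$$

Note that $x_T=(P_0)_T$, and that $D=D_n$ in the notation of Lemma 2. For $j=1,2$, call a critical point *$j$-regular* if

- **(R1)** $|n/n_a-1|\le j\delta$ and $|\omega/n_a-1|\le j\delta$;
- **(R2)** $L\succeq I/(25j)$ and $\operatorname{Tr}(D^2-D)\le(0.6+0.1j)n_a$;
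- **(R3)** $H\succ0$ and $m/(1+\rho)\ge(1-j\delta)n_a$.

We show that, with high probability, every 2-regular point is 1-regular. The curve then cannot leave the regular region.

With $b=1-d/M$, we have $(n_a/M)^2\ge b^2+(1-b^2)(1-a)^2$. The bound on $\nu$ therefore gives $\kappa_a^2\le sn_a^2/(Md)$. Hence (R1) implies

$$t=\sigma^2N/2\le0.6\,n_a/M,\qquad\Delta\le2n_a. \tag{6}$$

### B. Comparison with denoising

Fix $a>0$. Put $\chi=\|r\|/\|x\|$, and note that $\|r\|^2=\langle B,x\rangle$. For fixed $P$, the vector $B$ has density

$$p_x(B)=\frac{\chi^{M-2}e^{-\chi^2/2}}{2^{M/2}\Gamma(M/2)\|x\|}\cdot\frac{e^{-\|B^\perp\|^2/(2\|r\|^2)}}{(2\pi\|r\|^2)^{(\dim\mathbb V-1)/2}},$$

where $B^\perp$ is the component orthogonal to $x$. Rotating $r$ to the first coordinate shows that

$$\mathcal A^*\mathcal A=BB^{\mathsf T}/\|r\|^2+\sum_{i=1}^mg_ig_i^{\mathsf T},$$

where the $g_i$ are standard Gaussian on $x^\perp$ and independent of $B$. Given a normal $B$, the matrix $W$ thus has the law in Lemma 2.

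The map $\mathcal A\mapsto B$ is a submersion where $r\ne0$. The Kac–Rice formula [20], which here is the coarea formula, gives for any measurable property $\mathcal E$

$$\mathbb E\,\#\{\text{nondegenerate critical points with }\mathcal E\}=\int dP\int_{B\text{ normal}}p_x(B)\,\mathbb E_W\big[|\det H|\mathbf 1_{\mathcal E}\big]\,dB. \tag{8}$$

Fix the rounded pair $(n,\sigma)$. Restrict to $L\succ0$ and $\|B\|\le3N\|r\|$. By Section II-A, the map $(P,B)\mapsto Z$ is injective, $P=\Pi(Y)$, and

$$dZ=(n\sigma)^{-\dim\mathbb V}a^d\det(F+n)\,dP\,dB .$$

Up to rounding, $\|r\|=n\sigma$ and $\chi=n/\sqrt M$. Moreover, $Z$ has component $\chi-\sqrt M$ along $x$, and $Z^\perp=B^\perp/\|r\|$. Rounding changes the densities by a bounded factor. If $\phi$ is the standard Gaussian density on $\mathbb V$, we obtain

$$(n\sigma)^{\dim\mathbb V}p_x(B)\,\frac{m!\,e^n}{n^m}\le C\,\frac{m!\,e^{M/2}}{M^{m/2}2^{M/2}\Gamma(M/2)}\,\phi(Z)\le C\sqrt M\,\phi(Z).$$

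The contribution of $(n,\sigma)$ to (8) is therefore at most

$$C\sqrt M\int\frac{\mathbb E_W\big[|\det(F+W)|\mathbf 1_{\mathcal E}\big]}{m!\,e^{\Psi(n)}}\,\phi(Z)\,dZ. \tag{9}$$

The integral is over those $Z$ that arise in this way. Condition (R1) allows at most $N^{40}$ pairs $(n,\sigma)$.

### C. Consequences of Lemma 3

Call $Z$ *good* if its matrix part satisfies Lemma 3 and $|\langle Z,x_a\rangle|\le\eta\kappa_a\sqrt{K\log N}$. By (6), bad $Z$ have Gaussian measure at most $2N^{-Q}$. In this part, assume that $Z$ is good and that (R1) holds with $j=2$.

Up to $O(N^{-10})$, the definitions give

$$M=\omega+aq,\qquad n-M=\frac{\langle Z,x\rangle}\sigma=\frac{\langle Z,x_a\rangle-a\langle Z,E\rangle}\sigma .$$

Hence

$$n=\omega+O(\eta n_a). \tag{10}$$

Since $ad=M-n_a\le M(1-t)$, we also have

$$\operatorname{Tr}(D^2-D)\le\frac{ad\,t}{1-t}+4\eta n_a\le(0.6+4\eta)n_a .$$

Thus (R2) holds with $j=1$.

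Consider $z$ with $|z/n-1|\le6\delta$, and put $\tau=1-z/n$. Then $F+z\succ0$, and $I-D_z=(I-D)(I-\tau D)^{-1}$. Since $1-a\le n_a/M$,

$$\|D_z\|_{\rm op}\le C,\qquad\|I-D_z\|_{\rm op}^2\le Cn_a/M .$$

Differentiation gives

$$zD_z'=D_z-D_z^2,\qquad(z^2D_z')'=2D_z(I-D_z)^2. \tag{11}$$

Define $h(z)=z\Psi'(z)=\operatorname{Tr}D_z+z-m$, so that $h'(z)=1-\operatorname{Tr}(D_z^2-D_z)/z$. We have $h'(n)\ge1/3$. We also have $h'(n)\le C$, because $\operatorname{Tr}(D-D^2)\le\operatorname{Tr}(I-D)\le2n_a$. By (11), $h'(z)=h'(n)+O(\delta)$. Consequently

$$h(n)=n-n_a+O(\eta n_a),\qquad\tfrac14\le h'(z)\le C. \tag{12}$$

In particular, the second part of Lemma 2 applies at all these $z$.

Item 3 of Lemma 3 gives $u^{\mathsf T}Du=1-\omega/M+O(\eta n_a/M)$. Also $\|(P_0)_T\|^2\ge(1-\|E\|_{\rm op}^2)\|E\|^2$, so $\|u\|^2=1-O(n_a/M)$. Therefore

$$u^{\mathsf T}(D-D^2)u=\|u\|^2-u^{\mathsf T}Du-\|(I-D)u\|^2=O(n_a/M).$$

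By (11), $u^{\mathsf T}D_zu=u^{\mathsf T}Du+O(\delta n_a/M)$. It follows that $F+z\Sigma\succ0$ and

$$\det(F+z\Sigma)=(1-u^{\mathsf T}D_zu)\det(F+z)\ge\frac{n_a}{2M}\det(F+z). \tag{13}$$

### D. Excluding three kinds of 2-regular points

*Case 1: $Z$ is bad.* By (R1) and (R2), Lemma 2 applies at $z=n$. Thus (9) is at most $N^{C-Q}$.

*Case 2: $Z$ is good and $|n-n_a|\ge\delta n_a/100$.* By (12), moving $z$ from $n$ by $c\delta n_a$ in the appropriate direction gives $\Psi(z)\le\Psi(n)-c\delta^2n_a$. Lemma 2 at this $z$ bounds (9) by $N^Ce^{-c\delta^2n_a}$.

*Case 3: $Z$ is good, $|n-n_a|<\delta n_a/100$, and (R3) fails for $j=1$.* Let $J=\det(F+W)$. Let $\mathcal E$ be the event that $F+W\succ0$ and

$$(1-2\delta)n_a\le m/(1+\rho)\le(1-\delta)n_a .$$

On $\mathcal E$, draw $\xi\sim\mathcal N(0,(F+W)^{-1})$. The form $\varrho=\xi^{\mathsf T}\Sigma\xi$ has mean $\rho$, and it lies within $\delta\rho/4$ of $\rho$ with probability at least some $c_\delta>0$. To see this, write $\varrho/\rho=\sum_i\lambda_i\zeta_i^2$ with independent standard normal $\zeta_i$ and $\sum_i\lambda_i=1$. Confine $\zeta_i^2$ near one for the $O(\delta^{-2})$ indices with $\lambda_i\ge c\delta^2$, and apply Chebyshev's inequality to the rest.

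Thus, with probability at least $c_\delta$, the number $m/(1+\varrho)$ lies in

$$\mathcal I=[(1-3\delta)n_a,\ (1-\delta/2)n_a].$$

Since $\mathbb E_We^{-\xi^{\mathsf T}W\xi/2}=(1+\varrho)^{-m/2}$, we get

$$c_\delta\,\mathbb E_W[J^{-1/2}\mathbf 1_{\mathcal E}]\le(2\pi)^{-d/2}\int_{m/(1+\varrho)\in\mathcal I}(1+\varrho)^{-m/2}e^{-\xi^{\mathsf T}F\xi/2}\,d\xi .$$

Split $\mathcal I$ into $m$ equal intervals. If $m/(1+\varrho)$ lies in the interval with midpoint $z$, then

$$(1+\varrho)^{-m/2}\le C(z/m)^{m/2}e^{(m-z)/2}e^{-z\varrho/2}.$$

Gaussian integration, (13) and Stirling's formula bound the contribution of this interval by $N^C(m!\,e^{\Psi(z)})^{-1/2}$.

By (12), $-h(v)\ge(n-v)/4-\delta n_a/50$ for $z\le v\le n$. Also $n-z\ge0.49\,\delta n_a$. Integrating $h(v)/v$ gives $\Psi(z)\ge\Psi(n)+c\delta^2n_a$. Hölder's inequality and Lemma 2 now yield

$$\mathbb E_W[J\mathbf 1_{\mathcal E}]\le(\mathbb E_WJ^2)^{3/5}\big(\mathbb E_W[J^{-1/2}\mathbf 1_{\mathcal E}]\big)^{2/5}\le N^Ce^{-c\delta^2n_a}\,m!\,e^{\Psi(n)}.$$

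Recall that $n_a\ge K\log N$. For each fixed $a\in(0,a^*]$, the three cases together have probability at most $N^{C-Q}$. Outside them, (10) and part C show that every 2-regular point is 1-regular and has good $Z$.

### E. Following the curve

At $a=0$, we have $n=M(1+o(1))$, $\omega=M(1+o(1))$, $D=0$, $\rho=0$ and $H=nL$. The matrix $Y$ differs from the model of Lemma 3 by $O(\sqrt{\log N/M})$ in operator norm. So $\Pi(\mathcal A^*y)$ is 1-regular with probability at least $1-N^{-20}$.

Every 1-regular point has $H\succeq N^{-7}I$. For $a\le1/50$, this follows from $H\succeq n(L-aI)$. For larger $a$, use $H\succeq a\Sigma/\rho$ and $\rho\le N^2$. Since $B$ is normal, $\|r\|^2=\langle B,x-x_T\rangle$, and hence

$$1-\|u\|^2\ge\frac{\|r\|^4}{\|B\|^2\|x\|^2}\ge N^{-4}.$$

Near a 1-regular point, the unrounded quantities in (R1)–(R3) have derivatives at most $N^C/\kappa_a$ along the curve given by Lemma 1. Rounding changes these quantities by $o(1)$. So for an absolute constant $C'$, a 1-regular point at $a$ continues to a 2-regular point at $a+N^{-C'}\kappa_a$. The Hessian stays at least $4/\Lambda$ on the way.

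Because $\kappa_a\ge\max(1-a,e^{-N})$, at most $N^{C'+2}$ deterministic steps reach $a^*$. For $Q$ large, a union bound and induction give the curve, and its endpoint is 1-regular with good $Z$.

The first two endpoint bounds follow from $\|E\|^2=q\kappa_a^2/\omega$ and $\|r\|^2=(1+o(1))n^2\kappa_a^2/\omega$. At $a=1$ we have $S_B=n(L-I)$ and $\operatorname{Tr}(L-I)^2\le Ctd\le Cn_1$. The identity $L-I=I-L^{-1}+(L-I)^2L^{-1}$ then gives $|\operatorname{Tr}(L-I)|\le Cn_1$. This proves Proposition 1.

By Lemma 1, the iterates of Table I stay within $O(\Lambda^{-5})$ of the curve, and they converge linearly in step 3. This proves Theorem 1 for $\nu\ge e^{-N}$.

For $\nu=0$, apply Proposition 1 with $1-a^*=\Lambda^{-10}$. Then $\|P(a^*)-P_0\|\le\Lambda^{-9}$. The curve extends to $a=1$ inside the ball of strong convexity from Lemma 1. It ends at the only critical point of $f_1$ in that ball, which is $P_0$. □

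## Appendix D. Proof of Theorem 2

Proposition 1 gives $\|P_1-P_0\|^2\le2s\ell/d=o(1)$. Since $\mathcal A'$ is independent of $P_1$, we have $\|\mathcal A'(P_1-P_0)\|\le15\beta_0$. Both statements hold with probability $1-O(N^{-10})$.

From now on, write $M=\bar M$ and $m=M-1$. Polynomial factors in $N$ are absorbed into $e^{C\ell}$.

A guess $v$ amounts to adding the noise $(0,w)$, where $w=v-\mathcal A'(P_0)$. The set $\mathcal L_j-\mathcal A'(P_0)$ is a uniformly shifted lattice that is independent of $(\mathcal A,\mathcal A')$.

Consider an event that is invariant under rotations of $\mathbb R^M$. Let $\pi(\varrho)$ be its probability under a fixed noise vector of norm $\varrho$. Let $\bar\pi(\nu)=\mathbb E\,\pi(\nu\|g\|)$ be its probability under Gaussian noise. Since $\|g\|/\sqrt M\in[1/2,2]$ with probability at least $1/2$, Fubini's theorem gives

$$\int_b^{2b}\pi(\varrho)\frac{d\varrho}\varrho\le5\sup_{b/2\,\le\,\nu\sqrt M\,\le\,4b}\bar\pi(\nu). \tag{14}$$

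### A. The nearest lattice point is kept

For the point of $\mathcal L_j$ nearest to $\mathcal A'(P_0)$, the vector $w$ is uniform in a centered cube of side $\beta_j/\sqrt\ell$. Its norm lies in $[\beta_j/128,\beta_j/2]$ with probability at least $1-N^{-10}$. By scaling, the density of this norm at $\varrho$ is at most $\ell/\varrho$.

The corresponding values of $\nu$ in (14) satisfy $e^{-N}\le\nu\le\beta_j/\sqrt M\le\sqrt s\,k/M$. Proposition 1 applies, and its endpoint bounds imply the test. The nearest point therefore passes with probability $1-O(\ell N^{-10})$.

The nearest point at level $0$ is a candidate, and consecutive nearest points are within $\beta_j$ of each other. So the nearest point is kept at every level.

### B. Few points are kept

If $v$ passes the test, then $f_1$ has a nondegenerate local minimizer within $\beta_j\Lambda^{-8}$ of the output. This minimizer satisfies $\|P-P_0\|\le1$, and it satisfies (4) with $2C_*$ in place of $C_*$. Call $v$ *admissible* if such a minimizer exists.

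We bound the probability of admissibility under Gaussian noise $\nu>0$ by (8), now with $a=1$ and $F=S_B$. For $|\zeta|=k$,

$$|1+\alpha/\zeta|\le\exp\big(\operatorname{Re}(\alpha/\zeta)+\alpha^2/(2k^2)\big).$$

Together with (3), (5) and the trace bounds in (4), this gives

$$\mathbb E_W|\det H|\le e^{C\ell}\,m!\,k^{-k}.$$

Given $r$, the vector $B_T$ is Gaussian with covariance $\|r\|^2\Sigma$. Since $1-\|u\|^2\ge\nu^2/\|x\|^2$, its density at zero is at most $(2\pi\|r\|^2)^{-d/2}\|x\|/\nu$. Put $\tau=2C_*\beta_j\sqrt{k/M}$. Integrating against the $\chi_M$ law of $\|r\|/\|x\|$ gives

$$\int_{B\text{ normal},\ \|r\|\le\tau}p_x(B)\,dB\le\frac{2\,\tau^k\|x\|^{-m}}{\nu\,(2\pi)^{d/2}\,2^{M/2}\,\Gamma(M/2)} .$$

By (2) and $\|x\|^2=\nu^2+\|P-P_0\|^2$,

$$\int_{\|P-P_0\|\le1}\|x\|^{-m}\,dP\le2\pi^{d/2}\nu^{1-k}\,\frac{\Gamma(\ell/2)}{\Gamma(m/2)} .$$

Multiply these three bounds and use $\Gamma(m/2)\Gamma(M/2)=2^{1-m}\sqrt\pi\,(m-1)!$. The result is

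$$\bar\pi(\nu)\le e^{C\ell}\Big(\frac\tau{\nu\sqrt k}\Big)^k\le e^{C\ell}\Big(\frac{\beta_j}{\nu\sqrt M}\Big)^{\ell+1}.$$

Now average over the lattice shift and apply (14). The expected number of admissible points of $\mathcal L_j$ with $b\le\|w\|\le2b$ is at most

$$e^{C\ell}(b/\beta_j)^\ell(\beta_j/b)^{\ell+1}=e^{C_1\ell}\beta_j/b, \tag{15}$$

where $C_1$ is the constant on the left.

Any ball of radius $O(\beta_j)$ contains $e^{O(\ell)}=N^{O(1)}$ points of $\mathcal L_j$, and they can be listed in polynomial time. Sum (15) over dyadic $b\ge\beta_j$ and apply Markov's inequality. With probability $1-O(N^{-2})$, only $N^{O(1)}$ candidates are examined in total.

### C. The last level

Let $j^*$ be the first level with $e^{C_1\ell}\beta_j\le\Lambda^{-12}$. Then $j^*=O(\log N)$. By (15), with probability $1-O(\Lambda^{-2})$, every point kept at this level has $\|w\|\le\Lambda^{-10}$.

Appendix C provides a curve from $a=0$ to $P_0$ for the exact data $(y,\mathcal A'(P_0))$, with Hessian at least $2/\Lambda$. By the implicit function theorem, changing the data by $\Lambda^{-10}$ moves this curve by at most $\Lambda^{-7}$ and keeps the Hessian at least $1/\Lambda$. Table I follows the perturbed curve. Hence the output for every kept point is within $\Lambda^{-4}$ of $P_0$.

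For the original measurements, the Hessian of $f_1$ at $P_0$ is the Gram matrix of a $(d+1)\times d$ standard Gaussian matrix. It is at least $1/\Lambda$ with probability $1-O(N^{-3})$ [21]. By Lemma 1, step 5 converges linearly to $P_0$. The failure probabilities sum to less than $1/N$. □
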